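# ω-Categorical Models and Infinity Axioms in Bundled Fragments of First-Order Modal Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

The bundled fragment $\exists\Box+\Box\exists$ of first-order modal logic lacks the finite model property because it can describe an order with no last element. We ask whether order is the only source of infinity in this fragment, and how complicated its infinite models have to be. We work without equality, constants or function symbols, over arbitrary frames with either increasing or constant domains, and we view a model as a first-order structure of worlds and individuals.

We prove three results: (1) every satisfiable formula has an ω-categorical model; (2) a formula that has a model without the strict order property has a finite model; (3) some satisfiable formula has no model interpretable in a coloured linear order or in an o-minimal structure. Among all combinations of the four basic bundles, each of (1) and (2) holds exactly for the decidable ones.

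## 1 Introduction

First-order modal logic (FOML) lets quantifiers and modalities interact. For instance, it separates *someone is known to hold the key*, $\exists x\Box\,\mathtt{key}(x)$, from *it is known that someone holds the key*, $\Box\exists x\,\mathtt{key}(x)$. The price is undecidability, which sets in with unary predicates (Kripke 1962) and with two variables (Kontchakov, Kurucz, and Zakharyaschev 2005).

One remedy is the monodic restriction, which allows a single free variable under each modality (Wolter and Zakharyaschev 2001). Another is to admit quantifiers only inside the *bundles* $\forall\Box$, $\exists\Box$, $\Box\forall$ and $\Box\exists$ (Wang 2017; Padmanabha, Ramanujam, and Wang 2018). Liu et al. (2023) examined all combinations of these bundles. Almost every combination is undecidable or has the finite model property. The exceptions are $\exists\Box+\Box\exists$ and, over constant domains, its subfragment $\Box\exists$. These contain *infinity axioms*, that is, satisfiable formulas without finite models. To decide $\exists\Box+\Box\exists$ over increasing domains, Joshi and Padmanabha (2025) introduced tableaux carrying finite forests of witnesses, which are unfolded into an infinite model.

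The infinity axiom in their paper describes a strict order with no last element. This is a mild kind of infinity, since $(\mathbb Q,<)$ is *ω-categorical*: for each $n$ it has finitely many $n$-tuples up to symmetry. The other textbook infinity axiom, that of an injective function which is not onto, behaves in the opposite way. It has no ω-categorical model, but it has a model in which no order with arbitrarily long chains is definable. This suggests three questions about $\exists\Box+\Box\exists$.

1. Does every satisfiable formula have a model that is finite up to symmetry?
2. Does every infinity axiom force a definable order with arbitrarily long chains?
3. Can a model always be built from a linear order?

**Our contribution.** The answers are yes, yes and no, over both increasing and constant domains (Theorems 5, 6 and 7). The first two answers become negative in every undecidable combination of bundles (Theorem 20). So although the finite model property does not match decidability for bundled fragments, two natural weakenings of it match exactly (Figure 1).

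| Domains | Fragment | Finite model property | Decidable | Questions 1 and 2 |
|---|---|---|---|---|
| increasing | within $\forall\Box+\exists\Box$ or $\forall\Box+\Box\forall+\Box\exists$ | yes | yes | yes |
| increasing | $\exists\Box+\Box\exists$ | no | yes | **yes** |
| increasing | all others | no | no | **no** |
| constant | $\exists\Box$ | yes | yes | yes |
| constant | $\Box\exists$ and $\exists\Box+\Box\exists$ | no | **yes** | **yes** |
| constant | all others | no | no | **no** |

*Figure 1: Combinations of the four bundles. The bold entries are contributed by this paper.*

Our ω-categorical models have finite descriptions, on which formulas can be evaluated. As a by-product, $\exists\Box+\Box\exists$ is decidable under both semantics (Corollary 16). The constant domain case was left open by Liu et al. (2023) and by Joshi and Padmanabha (2025).

The link between infinity axioms and definable orders has been studied for full first-order logic (Djordjević 2004) and for existential rules (Gogacz and Marcinkowski 2013). Bodirsky, Knäuer, and Rudolph (2021) obtain ω-categorical templates for constraint problems definable in monadic second-order logic. Elad and Shoham (2026) decide first-order fragments with an order by means of symbolically presented infinite models. To our knowledge, the three questions have not been considered for bundled fragments.

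Our construction adapts the runs of Wolter and Zakharyaschev (2001), and uses the familiar assignment of witnesses modulo 3 (see Grädel, Kolaitis, and Vardi 1997). The idea of turning a bound on chains into a finite set of worlds comes from population control. There, a play can be realised by finitely many agents exactly when its capacity is bounded (Bertrand et al. 2019, Lemma 3.5).

**Organization of the paper.** Section 2 fixes the definitions. Section 3 states the theorems and gives a normal form. Section 4 presents a model construction, which yields ω-categorical models in Section 5 and finite models in Section 6. Section 7 answers the third question, and Section 8 treats the remaining fragments. Section 9 lists open problems.

## 2 Preliminary

**Definition 1 (FOML syntax).** Formulas are given by
$$\alpha::=Px_1\dots x_n\mid\neg\alpha\mid\alpha\wedge\alpha\mid\exists x\,\alpha\mid\Box\alpha ,$$
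where $P$ is an $n$-ary predicate and $x,x_1,\dots,x_n$ are variables. The other connectives, $\forall$ and $\Diamond$ are abbreviations.

**Definition 2 (FOML structure).** An *increasing domain model* is a tuple $\mathcal M=(W,D,\delta,R,\rho)$. The sets $W$ of worlds and $D$ of individuals are non-empty and countable, and $R\subseteq W^2$. Each local domain $\delta(w)\subseteq D$ is non-empty, and $wRv$ implies $\delta(w)\subseteq\delta(v)$. For $n$-ary $P$ we have $\rho(w,P)\subseteq\delta(w)^n$. The model has *constant domain* if $\delta(w)=D$ for all $w$.

Truth is defined as usual: at $w$, quantifiers range over $\delta(w)$ and $\Box$ ranges over the $R$-successors of $w$. A *model of* $\varphi$ is a model in which $\varphi$ holds at some world, under some assignment into the local domain of that world. A statement made *for either semantics* may be read with increasing domain models throughout, or with constant domain models throughout.

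### 2.1 Bundled fragments

Each non-empty set of bundles among $\forall x\Box$, $\exists x\Box$, $\Box\forall x$, $\Box\exists x$ determines a *bundled fragment*. Its formulas are built from atoms by Boolean connectives, $\Box$ and the chosen bundles. We use the following results only in Section 8.

**Theorem 3 (Padmanabha, Ramanujam, and Wang 2018; Liu 2022; Liu et al. 2023).** *Over increasing domains, $\forall\Box+\exists\Box$ and $\forall\Box+\Box\forall+\Box\exists$ have the finite model property and are decidable, while $\exists\Box+\Box\forall$ and $\forall\Box+\exists\Box+\Box\exists$ are undecidable. Over constant domains, $\forall\Box$ and $\Box\forall$ are each undecidable.*

### 2.2 Models as first-order structures

We keep only the predicates of the formula under discussion. A model is then a first-order structure with universe $W\sqcup D$ and the relations $w\in W$, $wRv$, $a\in\delta(w)$ and $\bar a\in\rho(w,P)$. *Definable* refers to first-order logic over this structure, with equality and parameters. *Interpretations* may use parameters, tuples and quotients (Hodges 1993).

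**Definition 4.** A countable structure is *ω-categorical* if, for each $n$, its automorphism group has finitely many orbits on $n$-tuples. Finite structures are included.

A structure has the *strict order property* (SOP) if, for some formula $\chi(\bar x,\bar y)$, the sets $\{\bar a:\chi(\bar a,\bar b)\}$ form arbitrarily long finite chains under strict inclusion as $\bar b$ varies.

Equivalently, SOP says that some definable preorder on tuples has arbitrarily long finite strict chains. Stable structures, and more generally simple ones, lack SOP. Both ω-categoricity and the absence of SOP pass to interpreted structures.

## 3 The $\exists\Box+\Box\exists$ fragment

The order behind an infinity axiom need not be one of its predicates. Consider
$$\Diamond\forall x\,\big[\Diamond(Cx\wedge\neg Ux)\ \wedge\ \exists y\Box\big(Uy\leftrightarrow(Ux\vee Cx)\big)\big].$$
Let $w$ witness the outer diamond, and associate with each individual the set of successors of $w$ at which it satisfies $U$. The formula makes this set grow strictly from $x$ to its witness $y$, so every model has SOP.

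This formula has a model interpretable in $(\mathbb Q,<)$. The successors of $w$ are the rationals $q$, and the individuals are the pairs $a<b$. The predicate $U$ holds when $q<a$, and $C$ holds when $a\le q<b$.

In general we need a richer structure than $(\mathbb Q,<)$. Let $\mathbb N^{\le d}$ be the tree of sequences of natural numbers of length at most $d$. A function on this tree is *periodic* if, for some $n\ge1$, its value does not change when all entries of its argument are reduced modulo $n$. A set of nodes is periodic if its characteristic function is. Let $\mathbb P_d$ be the structure consisting of the nodes and the periodic sets, with the child relation and membership.

**Theorem 5.** *For either semantics, every satisfiable $\exists\Box+\Box\exists$ formula has a model interpretable in some $\mathbb P_d$. This model is ω-categorical.*

**Theorem 6.** *For either semantics, a $\exists\Box+\Box\exists$ formula has a finite model iff it has a model without SOP.*

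A *coloured linear order* is a linear order with arbitrary unary predicates. O-minimal structures are taken to be densely ordered, as the real field is.

**Theorem 7.** *There is a $\exists\Box+\Box\exists$ sentence with two variables, unary predicates and modal depth two which has a constant domain model, but has no increasing domain model interpretable in a coloured linear order or in an o-minimal structure.*

We first simplify the syntax. *Core formulas* are given by
$$\alpha::=\ell\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\exists x\,\alpha\mid\Box\alpha\mid\Diamond\forall x\,\alpha ,$$
where $\ell$ is a literal. A plain $\Diamond$ is read as $\Diamond\forall x$ with a vacuous quantifier.

**Lemma 8.** *Fix a semantics and a $\exists\Box+\Box\exists$ formula $\varphi$. There is a core sentence $\gamma$ such that:*

1. *every model of $\varphi$ in that semantics interprets a constant domain model of $\gamma$;*
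2. *every constant domain model of $\gamma$ interprets a model of $\varphi$ in that semantics.*

*Proof.* Put $\varphi$ in negation normal form and close it existentially. It is now built from literals by $\wedge$, $\vee$, $\exists x$, $\Box$, $\forall x\Diamond$ and $\Diamond\forall x$. Let $n$ be its modal depth, and let $E$ be a new unary predicate. Define a translation that fixes literals, commutes with $\wedge$ and $\vee$, and satisfies
$$
\begin{aligned}
(\exists x\,\alpha)^\circ&=\exists x(Ex\wedge\alpha^\circ), &(\forall x\Diamond\alpha)^\circ&=\Diamond\forall x(\neg Ex\vee\Diamond\alpha^\circ),\\
(\Box\alpha)^\circ&=\Box\Box\alpha^\circ, &(\Diamond\forall x\,\alpha)^\circ&=\Diamond\Diamond\forall x(\neg Ex\vee\alpha^\circ).
\end{aligned}
$$
Let $\mathsf{Dom}(x)$ be $\bigwedge_{i\le2n}\Box^i(\neg Ex\vee\Box Ex)$ for increasing domains, and $\bigwedge_{i\le2n}\Box^iEx$ for constant domains. Put
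$$\gamma=\Diamond\forall x\,(\mathsf{Dom}(x)\wedge\exists y\,Ey\wedge\varphi^\circ).$$

(1) Suppose $\varphi$ holds at $w$. Replace each world $v$ by two copies $v^0,v^1$ that carry the valuation of $v$, with $E$ interpreted as $\delta(v)$. Put edges $v^0\to v^1$ for all $v$, and $v^1\to u^0$ whenever $vRu$. Use $D$ as the constant domain. By induction, if $\alpha$ holds at $v$ then $\alpha^\circ$ holds at $v^0$. So $\gamma$ holds at a new world whose only successor is $w^0$.

(2) Let $w$ witness the outer diamond of $\gamma$. Take as worlds the pairs $(v,i)$ with $i\le n$ and $wR^{2i}v$. Put an edge from $(v,i)$ to $(u,i+1)$ when $vR^2u$. Give $(v,i)$ the local domain $\rho(v,E)$ and the valuation of $v$ restricted to it. By the first two conjuncts of $\gamma$, this is a model of the required kind.

Let $\alpha$ have depth at most $n-i$, with its free variables assigned in $\rho(v,E)$. By induction, if $\alpha^\circ$ holds at $v$ then $\alpha$ holds at $(v,i)$. In the case of $\forall x\Diamond$, we use that $\rho(v,E)$ is contained in the extension of $E$ at the intermediate world. Hence $\varphi$ holds at $(w,0)$.

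Both constructions are interpretations. ∎

## 4 Run systems

Fix a core sentence $\gamma$ of modal depth $d$, and a number $m\ge2$ greater than the number of its quantifiers. Fix also a constant domain model $\mathcal M$ and a world $w_0$ at which $\gamma$ holds. We extract finitely many types from $\mathcal M$ and assemble a new model from them.

A *layered graph* is a directed graph with non-empty layers $0,\dots,d$, in which edges go from one layer to the next and every vertex outside layer $d$ has a child. We write $\mathrm{ch}(q)$ for the set of children of $q$. A *homomorphism* is a map that preserves layers and edges. It is a *bounded morphism* if it maps each $\mathrm{ch}(q)$ onto the set of children of the image of $q$.

For a non-empty set $I$, the tree $I^{\le d}$ is a layered graph. A *branch* is the set of prefixes of one of its nodes.

### 4.1 Types

Let $J=D^m\times W$. A *context* is a node $c=((\bar a_1,w_1),\dots,(\bar a_j,w_j))$ of $J^{\le d}$. Given such a context and a tuple $\bar b\in D^k$ with $0\le k\le m$, we use two kinds of *terms*:

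- the *names* $p_{i,l}$, for $1\le i\le j$ and $1\le l\le m$, where $p_{i,l}$ stands for the $l$-th entry of $\bar a_i$;
- the *positions* $z_1,\dots,z_k$, which stand for $b_1,\dots,b_k$.

A *statement* is an equation between terms, an atom over terms, a subformula of $\gamma$ with terms substituted for its free variables, or the symbol $\mathsf{edge}$. Formulas are evaluated at $w_j$, and $\mathsf{edge}$ is true iff $j>0$ and $w_{j-1}Rw_j$. There are finitely many statements.

The next definition depends on numbers $K_0,\dots,K_{d-1}$, to be chosen later. Its third clause matters only in Section 6.

**Definition 9 (Types).** We define $\mathrm{tp}(c,\bar b)$ by downward induction on the length $j$ of $c$. It records $j$, $k$ and the following data, where items 2 and 3 are present only for $j<d$:

1. the set of true statements;
2. the set $\{\mathrm{tp}(c\xi,\bar b):\xi\in J\}$, whose members are its *children*;
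3. for each set $S$ of its children, the number $\min\big(K_j,\mathrm{ht}_j(Z(c,\bar b,S))\big)$.

Here $Z(c,\bar b,S)=\{\xi\in J:\mathrm{tp}(c\xi,\bar b)\in S\}$. We let $\mathcal Z_j$ be the family of all such sets with $|c|=j$ and $|\bar b|\le m$. The height $\mathrm{ht}_j(Z)$ is the supremum of the $n$ for which $\mathcal Z_j$ contains a chain $Z_0\subsetneq\dots\subsetneq Z_n=Z$.

For a type $t$, we write $\alpha\in t$ if $\alpha$ is among its true statements, and $h_t(S)$ for the number in item 3. The types of $k$-tuples form a layered graph $Q^k$.

**Lemma 10.**

1. *Each $Q^k$ is finite, and for each $t$ the relation $\mathrm{tp}(c,\bar b)=t$ is definable in $\mathcal M$.*
2. *For $X\subseteq\{1,\dots,k\}$, the rule $\mathrm{tp}(c,\bar b)\mapsto\mathrm{tp}(c,\bar b|_X)$ defines a bounded morphism $\pi_X:Q^k\to Q^{|X|}$. Moreover, $h_{\pi_Xt}(S)=h_t(\mathrm{ch}(t)\cap\pi_X^{-1}S)$.*
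3. *For every path $t_0\to\dots\to t_j$ in $Q^k$ that starts in layer $0$, there are $c$ and $\bar b$ with $t_i=\mathrm{tp}(c|_i,\bar b)$ for all $i\le j$. Here $c|_i$ is the prefix of length $i$.*

*Proof.* (1) Use downward induction on the layer. The claim is clear for layer $d$. If it holds for layer $j+1$, then $\mathcal Z_j$ is a finite union of uniformly definable families, one for each $k$ and $S$. So "$\mathrm{ht}_j(Z(c,\bar b,S))\ge n$" is definable for each $n\le K_j$. Thus all three items are definable and take finitely many values.

(2) Again use downward induction. Up to renumbering, the statements about $\bar b|_X$ are the statements about $\bar b$ that use only positions in $X$. The children of $\mathrm{tp}(c,\bar b|_X)$ are the images of the children of $\mathrm{tp}(c,\bar b)$. Finally, $Z(c,\bar b|_X,S)=Z(c,\bar b,\pi_X^{-1}S)$.

(3) Choose $\bar b$ realising $t_0$, and extend the context one step at a time by item 2 of Definition 9. ∎

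### 4.2 From runs to a model

We write $\pi:Q^{k+1}\to Q^k$ for the map that forgets the last position.

**Definition 11 (Run system).** A *run system* over a countable set $I$ consists of sets $\mathcal R_k$ of bounded morphisms $I^{\le d}\to Q^k$, for $0\le k\le m$. Their members are called *runs*. We require that $\mathcal R_0$ has a single member $\lambda$, and that:

- **(R1)** if $r\in\mathcal R_k$ and $X\subseteq\{1,\dots,k\}$, then $\pi_Xr\in\mathcal R_{|X|}$;
- **(R2)** if $k<m$, $r\in\mathcal R_k$, $F$ is a branch, and $s:F\to Q^{k+1}$ is a homomorphism with $\pi s=r|_F$, then $s$ extends to some $r'\in\mathcal R_{k+1}$ with $\pi r'=r$.

By (R1), a statement without positions belongs to $r(u)$ iff it belongs to $\lambda(u)$. Run systems also supply witnesses:

- **(W)** if $k<m$, $r\in\mathcal R_k$ and $\exists y\,\beta(\bar\tau,y)\in r(u)$, then some $r'\in\mathcal R_{k+1}$ satisfies $\pi r'=r$ and $\beta(\bar\tau,z_{k+1})\in r'(u)$.

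To see this, use Lemma 10(3) to realise the values of $r$ along the branch to $u$ by some $c$ and $\bar b$. Choose a witness $b'$ in $\mathcal M$, and apply (R2) to the types $\mathrm{tp}(c|_i,\bar bb')$. The same argument with an arbitrary $b'$ shows that every $\mathcal R_k$ is non-empty.

We now define a constant domain model $\mathcal N$ from a run system. Its worlds are the nodes of $I^{\le d}$. A world $u$ sees exactly those children $u'$ with $\mathsf{edge}\in\lambda(u')$.

The individuals are the pairs $e=(\iota,r)$ with $\iota\in\mathbb Z_3$, $r\in\mathcal R_k$ and $2\le k\le m$. We call $\iota=\iota(e)$ the *colour* and $k$ the *length* of $e$, and we put $\hat e=\pi_{\{k\}}r$. The last position of $r$ describes $e$ itself, and the earlier positions describe the tuple for which $e$ is a witness.

A *witness sequence* with run $r\in\mathcal R_k$, where $k\ge1$, is a tuple $(e_1,\dots,e_k)$ of individuals such that
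$$\hat e_1=\pi_{\{1\}}r,\qquad e_l=\big(\iota(e_1)+1,\ \pi_{\{1,\dots,l\}}r\big)\quad\text{for }2\le l\le k.$$
Its members are distinct, and $\hat e_l=\pi_{\{l\}}r$ for all $l$. Every single individual $e$ is a witness sequence with run $\hat e$.

Relative to a witness sequence and a world $u$, the position $z_l$ *denotes* $e_l$. A name $p$ *denotes* every individual $e$ with $(z_1=p)\in\hat e(u)$. Thus a name may denote many individuals.

**Lemma 12.** *Take a world $u$ and two witness sequences, with runs $r$ and $r'$. Suppose that the terms $\bar\tau$ relative to the first, and the terms $\bar\tau'$ relative to the second, denote the same tuple $\bar f$ at $u$. Then $P\bar\tau\in r(u)$ iff $P\bar\tau'\in r'(u)$.*

*Proof.* Suppose some name $p$ denotes $f_i$. We claim that $(\tau_i=p)\in r(u)$. If $\tau_i=z_l$, this follows from $\hat f_i=\pi_{\{l\}}r$. If $\tau_i$ is a name, then $\hat f_i(u)$ contains $z_1=\tau_i$ and $z_1=p$. It therefore contains $\tau_i=p$, and so do $\lambda(u)$ and $r(u)$. Likewise $(\tau_i'=p)\in r'(u)$. We may therefore replace both $\tau_i$ and $\tau_i'$ by $p$.

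The remaining $f_i$ occur in both witness sequences. If there are none, both atoms are decided by $\lambda(u)$. If they are all the same individual $f$, both atoms are decided by $\hat f(u)$.

Otherwise, consider any two distinct remaining individuals. If they have the same colour, neither is first in either sequence. If their colours are $\iota$ and $\iota+1$, then the former is first in both sequences, because $\iota+2\ne\iota$ in $\mathbb Z_3$. An individual that is not first sits at the position given by its length. Hence every remaining individual has the same position in both sequences.

Let $l\ge2$ be the largest of these positions. The individual at position $l$ shows that $\pi_{\{1,\dots,l\}}r=\pi_{\{1,\dots,l\}}r'$, and this run decides both atoms. ∎

Declare $P\bar f$ true at $u$ iff $P\bar\tau\in r(u)$ for some witness sequence with run $r$ and some terms $\bar\tau$ denoting $\bar f$ at $u$. This completes the definition of $\mathcal N$.

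**Lemma 13.** *The sentence $\gamma$ holds at the root of $\mathcal N$.*

*Proof.* Let $(e_1,\dots,e_k)$ be a witness sequence with run $r$, and let $\bar\tau$ denote $\bar f$ at a world $u$ of layer $j$. Let $\alpha(\bar x)$ be a core subformula of $\gamma$ with at most $m-k$ quantifiers and modal depth at most $d-j$. We show by induction on $\alpha$ that
$$\alpha(\bar\tau)\in r(u)\quad\text{implies}\quad\mathcal N,u\models\alpha(\bar f).$$

- **Literals.** The positive case is the definition of $\mathcal N$, and the negative case is Lemma 12.

- **$\wedge$ and $\vee$.** These cases are immediate, since $r(u)$ is realised in $\mathcal M$.

- **$\exists y\,\beta$.** Here $k<m$. Take $r'$ from (W), and append $(\iota(e_1)+1,r')$ to the witness sequence. Then apply the induction hypothesis to $\beta(\bar\tau,z_{k+1})$.

- **$\Box\beta$.** Let $u$ see $u'$. Then $r(u')$ is a child of $r(u)$ that contains $\mathsf{edge}$, so it contains $\beta(\bar\tau)$. Equations pass from a type to its children, so $\bar\tau$ still denotes $\bar f$ at $u'$. Apply the induction hypothesis at $u'$.

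- **$\Diamond\forall y\,\beta$.** Write $r(u)=\mathrm{tp}(c,\bar b)$, and let $v$ witness the diamond in $\mathcal M$. Extend $\bar b$ to an $m$-tuple $\bar a$. Since $r$ is a bounded morphism, some child $u'$ of $u$ has $r(u')=\mathrm{tp}(c(\bar a,v),\bar b)$. Then $u$ sees $u'$, and at $u'$ the name $p_{j+1,l}$ denotes $e_l$ for each $l\le k$.

  Replace each $z_l$ in $\bar\tau$ by $p_{j+1,l}$. The resulting names $\bar p$ denote $\bar f$ at $u'$, and $\forall y\,\beta(\bar p,y)\in\lambda(u')$. For any individual $e$, the type $\hat e(u')$ contains this statement too, and hence contains $\beta(\bar p,z_1)$. The induction hypothesis for the one-element sequence $(e)$ gives $\mathcal N,u'\models\beta(\bar f,e)$.

Every type in layer $0$ contains $\gamma$, so the lemma follows by taking $k=1$. ∎

The last case is where bundling is used. A universal quantifier is always preceded by a choice of world, and that choice can give names to all individuals currently in use.

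## 5 ω-categorical models

In this section $I=\mathbb N$ and all $K_j$ are $0$.

**Lemma 14.** *Let $\pi:Q'\to Q$ be a bounded morphism of finite layered graphs, and let $r:\mathbb N^{\le d}\to Q$ be a periodic bounded morphism. Let $F$ be a finite, non-empty, prefix-closed set of nodes. Then every homomorphism $s:F\to Q'$ with $\pi s=r|_F$ extends to a periodic bounded morphism $r':\mathbb N^{\le d}\to Q'$ with $\pi r'=r$.*

*Proof.* Let $n$ be a period of $r$. Choose a multiple $n'$ of $n$ that exceeds all entries of nodes in $F$ and satisfies $n'/n\ge|Q'|+|F|$. We define $r'$ on $\{0,\dots,n'-1\}^{\le d}$ from the root down, starting with the value of $s$ at the root.

Suppose $r'(u)=q'$ has been defined, with $\pi q'=r(u)$, and let $q\in\mathrm{ch}(r(u))$. At least $n'/n$ indices $i<n'$ have $r(ui)=q$. The set $\mathrm{ch}(q')\cap\pi^{-1}(q)$ is non-empty, and it contains $s(ui)$ for each such $ui$ that lies in $F$. So we can map these children of $u$ onto this set, in agreement with $s$. Doing so for every $q$ covers $\mathrm{ch}(q')$.

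Finally, extend $r'$ to $\mathbb N^{\le d}$ by reduction modulo $n'$. ∎

Taking for $Q$ the graph with one vertex per layer, we see that every finite layered graph receives a periodic bounded morphism from $\mathbb N^{\le d}$.

**Lemma 15.** *The structure $\mathbb P_d$ is ω-categorical. Its first-order theory is decidable, uniformly in $d$.*

*Proof.* We adapt the back-and-forth argument for the atomless Boolean algebra.

Define a finite layered graph $G^n$. Its last layer is $\{0,1\}^n$. For $j<d$, layer $j$ consists of the pairs $(v,S)$ where $v\in\{0,1\}^n$ and $S$ is a non-empty subset of layer $j+1$. The children of $(v,S)$ are the members of $S$. Erasing the last bit throughout gives a bounded morphism $\pi:G^{n+1}\to G^n$.

The $n$-tuples of periodic sets correspond bijectively to the periodic bounded morphisms $r:\mathbb N^{\le d}\to G^n$. The value $r(u)$ consists of the membership vector of $u$ and, if $u$ is not a leaf, the set of values at its children. Dropping the last set corresponds to composing with $\pi$.

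Consider a tuple of nodes $u_1,\dots,u_l$ and sets $X_1,\dots,X_n$, and let $r$ correspond to the sets. Let $F$ consist of the root and all prefixes of the $u_i$. The *diagram* of the tuple is the isomorphism type of the tree $F$, labelled by $r$ and with the $u_i$ marked. For fixed $l$ and $n$ there are finitely many diagrams. A diagram decides all atomic formulas. In particular it decides equalities between sets, because the label of the root records all membership vectors that occur.

The diagrams of the one-element extensions of a tuple can be computed from its own diagram:

- Adding a set replaces the labelling by a homomorphism $s:F\to G^{n+1}$ with $\pi s=r|_F$. By Lemma 14, every such $s$ arises.
- Adding a node either marks a node of $F$, or attaches a new path to some $u\in F$ and marks its end. The new path is labelled by a path of $G^n$ from $r(u)$. Every such labelling arises, since each child of $r(u)$ labels infinitely many children of $u$.

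So having the same diagram is a back-and-forth system. As $\mathbb P_d$ is countable, tuples with the same diagram lie in one orbit. The truth of a formula on a diagram can be computed by recursion on the formula. Applying this to the diagram of the empty tuple decides sentences. ∎

*Proof of Theorem 5.* By Lemma 8, it suffices to treat the core sentence $\gamma$. Choose a periodic bounded morphism $\lambda:\mathbb N^{\le d}\to Q^0$. Let $\mathcal R_k$ consist of all periodic bounded morphisms $r:\mathbb N^{\le d}\to Q^k$ with $\pi_\emptyset r=\lambda$. Condition (R1) is clear, and (R2) follows from Lemma 14. By Lemma 13, the resulting $\mathcal N$ is a model of $\gamma$.

Represent a run by the tuple of its fibres, which are periodic sets, and take the fibres of $\lambda$ as parameters. The conditions "$r\in\mathcal R_k$", "$\pi_Xr=r'$" and "$\alpha\in r(u)$" are then first-order over $\mathbb P_d$. An individual is a run together with one of finitely many tags. The definition of the valuation quantifies over at most $m$ individuals and one run, and involves finitely many choices of terms. So $\mathcal N$ is interpretable in $\mathbb P_d$, and it is ω-categorical by Lemma 15. ∎

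**Corollary 16.** *For either semantics, satisfiability for $\exists\Box+\Box\exists$ is decidable.*

*Proof.* We follow Harrop (1958). The unsatisfiable formulas are recursively enumerable, by translation into first-order logic. For the satisfiable ones, enumerate all $d$ and all finite lists of formulas that might form an interpretation in $\mathbb P_d$. A first-order sentence expresses that, for some parameters, a given list interprets a model of $\varphi$ of the required kind. By Lemma 15 we can test this sentence. By Theorem 5, some test succeeds if $\varphi$ is satisfiable. ∎

*Remark.* This proof does not use the tableau of Joshi and Padmanabha (2025). As we read Definition 7 of their arXiv version, its forests can stop too early. The sentence
$$\Diamond\forall x\,[\exists y\Box^3Pxy\wedge\forall x_1\Diamond\forall x_2\Diamond\forall x_3\Diamond\neg(Pxx_1\wedge Px_1x_2\wedge Px_2x_3)]$$
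is unsatisfiable, as three successive witnesses show. A forest may stop after two witnesses, however, and then no clash appears.

## 6 Finite models

With finitely many successors we cannot refine a partition indefinitely, as we did in Lemma 14. Instead, we reserve $2^h-1$ successors for every set of height $h$. The next lemma shows that this reserve survives refinement. It is an instance of the theory of integral base polyhedra (see Fujishige 2005), and we give a direct proof.

**Lemma 17.** *Let $\pi:A'\to A$ be a surjection of finite sets. Let $h:2^{A'}\to\mathbb N$ be strictly increasing with respect to inclusion, with $h(\emptyset)=0$, and put $b(S)=2^{h(S)}-1$. Let $I$ be finite, and let $f:I\to A$ satisfy $|f^{-1}S|\ge b(\pi^{-1}S)$ for all $S\subseteq A$. Then some $g:I\to A'$ satisfies $\pi g=f$ and $|g^{-1}S|\ge b(S)$ for all $S\subseteq A'$.*

*Proof.* First observe that
$$b(X)+b(Y)\le b(X\cup Y)+b(X\cap Y).\tag{1}$$
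If $X$ and $Y$ are comparable, this is an equality. Otherwise $h(X\cup Y)$ exceeds both $h(X)$ and $h(Y)$, so already $b(X\cup Y)\ge b(X)+b(Y)$.

The map $\pi$ is a bijection or a composite of surjections that each merge two points. Taking preimages turns $h$ into a strictly increasing function on the subsets of each intermediate set. So by induction we may assume that $A'=A_0\sqcup\{p,p'\}$, that $A=A_0\sqcup\{q\}$, and that $\pi$ fixes $A_0$ and sends $p,p'$ to $q$.

Write $\mu(S)=|f^{-1}S|$, and put
$$n=\max_{X\subseteq A_0}\big(b(X\cup\{p\})-\mu(X)\big),\qquad n'=\max_{Y\subseteq A_0}\big(b(Y\cup\{p'\})-\mu(Y)\big).$$
Both numbers are non-negative, as the empty set shows. Let $X$ and $Y$ attain the maxima. By (1) and the hypothesis on $f$,
$$
\begin{aligned}
n+n'&\le b(X\cup Y\cup\{p,p'\})-\mu(X\cup Y)+b(X\cap Y)-\mu(X\cap Y)\\
&\le\mu(\{q\}).
\end{aligned}
$$
Let $g$ send $n$ points of $f^{-1}(q)$ to $p$ and the others to $p'$, and let it agree with $f$ elsewhere. For a set containing exactly one of $p$ and $p'$, the required bound follows from the choice of $n$ and $n'$. For any other set it is the hypothesis. ∎

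*Proof of Theorem 6.* Finite structures lack SOP. For the converse, by Lemma 8 we may assume that our model $\mathcal M$ of $\gamma$ lacks SOP, and it suffices to find a finite constant domain model of $\gamma$.

Choose $K_{d-1},\dots,K_0$ in this order. The family $\mathcal Z_j$ depends only on the $K_i$ with $i>j$. By Lemma 10(1), it is a finite union of uniformly definable families. Chains in each of these have bounded length, so the same is true of $\mathcal Z_j$. Let $K_j$ bound $\mathrm{ht}_j$.

Nothing is now truncated in Definition 9. If $S\subsetneq S'\subseteq\mathrm{ch}(t)$ and $t=\mathrm{tp}(c,\bar b)$, then $Z(c,\bar b,S)\subsetneq Z(c,\bar b,S')$. Hence every $h_t$ is strictly increasing, and $h_t(\emptyset)=0$.

Let $I$ have $2^K$ elements, where $K=\max_jK_j$. Call a homomorphism $r:I^{\le d}\to Q^k$ *ample* if, for every node $u$ that is not a leaf and every $S\subseteq\mathrm{ch}(r(u))$,
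$$|\{i\in I:r(ui)\in S\}|\ \ge\ 2^{h_{r(u)}(S)}-1.\tag{2}$$
Taking $S$ to be a singleton shows that ample homomorphisms are bounded morphisms. Construct an ample $\lambda:I^{\le d}\to Q^0$ from the root down, applying Lemma 17 at each node with a one-point set $A$. Let $\mathcal R_k$ consist of the ample $r$ with $\pi_\emptyset r=\lambda$.

Condition (R1) follows from the equation in Lemma 10(2). For (R2), we define $r'$ from the root down, starting with the value of $s$. Suppose $r'(u)=t$, with $\pi t=r(u)$. Apply Lemma 17 to $\pi:\mathrm{ch}(t)\to\mathrm{ch}(r(u))$, the function $h_t$, and $f(i)=r(ui)$. Its hypothesis holds by (2) and Lemma 10(2). We obtain a map $g:I\to\mathrm{ch}(t)$, which is onto.

At most one child $ui$ lies on the branch $F$. If there is one, choose $i'$ with $g(i')=s(ui)$. Then $f(i')=\pi s(ui)=f(i)$. So exchanging the values of $g$ at $i$ and $i'$ preserves both $\pi g=f$ and the sizes of the fibres of $g$. After this exchange, use $g$ to define $r'$ on the children of $u$. The resulting $r'$ is ample, extends $s$, and satisfies $\pi r'=r$.

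We have a run system over a finite set. The model $\mathcal N$ is therefore finite, and it satisfies $\gamma$ by Lemma 13. ∎

In particular, a formula of the fragment that has a stable or a simple model has a finite one. The example in Section 3 shows that having an ω-categorical model is not enough.

## 7 Linear orders are not enough

We extend the example of Section 3 so that the growth of $U$ can be frozen in one region and resumed in another. Let
$$
\begin{aligned}
\mathsf{grow}(x,y)&=(Ay\leftrightarrow Ax)\wedge(By\leftrightarrow Bx)\wedge(Uy\leftrightarrow(Ux\vee Cx)),\\
\mathsf{freeze}(x,y)&=(By\leftrightarrow Ax)\wedge(Uy\leftrightarrow Ux),\\
\theta&=\Diamond\forall x\,\big[\Diamond(Ax\wedge Cx\wedge\neg Ux)\wedge\Box\big(Bx\to(Ax\wedge\neg Cx)\big)\\
&\hspace{4.5em}\wedge\exists y\Box\,\mathsf{grow}(x,y)\wedge\exists y\Box\,\mathsf{freeze}(x,y)\big].
\end{aligned}
$$

**Lemma 18.** *The sentence $\theta$ has a constant domain model.*

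*Proof.* Let the root see one world, whose successors are the natural numbers. The individuals are the quadruples $(A,B,C,U)$ of periodic subsets of $\mathbb N$ with
$$B\cup U\subseteq A\ne\mathbb N,\qquad\emptyset\ne C\subsetneq A\setminus(B\cup U).$$
One example is $(2\mathbb N,\emptyset,4\mathbb N,\emptyset)$. At world $n$, a predicate holds of a quadruple iff $n$ belongs to the corresponding set. The first two conjuncts of $\theta$ clearly hold.

Every non-empty periodic set has a non-empty proper periodic subset. So for $\mathsf{grow}$ we can take $(A,B,C',U\cup C)$ with $\emptyset\ne C'\subsetneq A\setminus(B\cup U\cup C)$. For $\mathsf{freeze}$ we can take $(A',A,C',U)$ with $A\subsetneq A'\subsetneq\mathbb N$ and $\emptyset\ne C'\subsetneq A'\setminus A$. ∎

The pattern in the next lemma is the one measured by the equivalence relation ranks of Ealy and Onshuus (2007).

**Lemma 19.** *Every increasing domain model of $\theta$ has a definable family $(\sim_a)_{a\in D}$ of equivalence relations on $D$, and individuals $a_\nu$ indexed by the finite sequences $\nu\in\mathbb N^*$, with the following property. Whenever $\eta$ extends $\nu i$ and $\eta'$ extends $\nu i'$,*
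$$a_\eta\sim_{a_\nu}a_{\eta'}\quad\text{iff}\quad i=i'.$$

*Proof.* Let $w$ witness the outer diamond. Write $A(a)$ for the set of successors of $w$ at which $Aa$ holds, and similarly for $B$, $C$ and $U$. Put $b\sim_ab'$ iff $U(b)\cap A(a)=U(b')\cap A(a)$.

Let $g,f:\delta(w)\to\delta(w)$ choose witnesses for $\mathsf{grow}$ and $\mathsf{freeze}$, respectively. By the second conjunct of $\theta$, both $a'=g(a)$ and $a'=f(a)$ satisfy
$$B(a)\subseteq B(a'),\qquad U(a')\cap B(a)=U(a)\cap B(a).\tag{3}$$

Assign any element of $\delta(w)$ to the empty sequence, and put $a_{\nu i}=f(g^i(a_\nu))$. The map $g$ preserves $A$, so $B(a_{\nu i})=A(a_\nu)$. The map $f$ preserves $U$. So by (3), every $\eta$ extending $\nu i$ satisfies
$$U(a_\eta)\cap A(a_\nu)=U(g^i(a_\nu))\cap A(a_\nu).$$
By the first conjunct of $\theta$, the right-hand side increases strictly with $i$. ∎

*Proof of Theorem 7.* We take $\theta$, which is satisfiable by Lemma 18. Suppose a model of $\theta$ is interpreted in a structure $L$. Identify each $a_\nu$ with a tuple of $L$ representing it, and pull the relations $\sim_a$ back to tuples.

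*Coloured linear orders.* Absorb the parameters into the colours, and keep only the finitely many colours used to define $\sim$. Let $q$ be the quantifier rank of this definition. Ehrenfeucht–Fraïssé strategies on consecutive intervals compose (see Rosenstein 1982). Hence the rank-$q$ type of a tuple is determined by the rank-$q$ types of the pairs of its entries.

Write $t(b,b')$ for the rank-$q$ type of the concatenation of two representing tuples. Then $t$ takes finitely many values, and the truth of $b\sim_ab'$ depends only on $t(b,b')$, $t(b,a)$ and $t(b',a)$.

Let $n$ exceed the number of values of $t$. Label each $\eta\in\mathbb N^n$ by the sequence $\big(t(a_\eta,a_{\eta|_l})\big)_{l<n}$. Apply the pigeonhole principle from the leaves upwards. This gives a subtree of height $n$ in which every inner node has infinitely many children and all leaves have the same label. Choose a leaf $\eta$ of this subtree. For each $l<n$, choose a leaf $\eta_l$ of it whose longest common prefix with $\eta$ has length $l$.

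There are $l<l'$ with $t(a_\eta,a_{\eta_l})=t(a_\eta,a_{\eta_{l'}})$. The sequence $\nu=\eta|_l$ is a prefix of both $\eta_l$ and $\eta_{l'}$, so also $t(a_{\eta_l},a_\nu)=t(a_{\eta_{l'}},a_\nu)$. Therefore $a_\eta\sim_{a_\nu}a_{\eta_l}$ iff $a_\eta\sim_{a_\nu}a_{\eta_{l'}}$. By Lemma 19 the former is false and the latter is true, a contradiction.

*O-minimal structures.* A definable equivalence relation on $L^k$ has only finitely many classes with non-empty interior (Pillay 1986). By cell decomposition, a definable equivalence relation on a definable set $Y$ therefore has only finitely many classes of dimension $\dim Y$.

Assign the set of all tuples representing individuals to the empty sequence, and put
$$Y_{\nu i}=\{b\in Y_\nu:b\sim_{a_\nu}a_{\nu i}\}.$$
By Lemma 19 and induction, $Y_\nu$ contains $a_\eta$ for every $\eta$ extending $\nu$. Moreover, the sets $Y_{\nu i}$ for $i\in\mathbb N$ are distinct classes of $\sim_{a_\nu}$ on $Y_\nu$. So one of them has smaller dimension than $Y_\nu$. Iterating gives an infinite decreasing sequence of natural numbers, a contradiction. ∎

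## 8 The dichotomy

**Theorem 20.** *For either semantics and every bundled fragment $\mathcal L$ in the sense of Section 2.1, the following are equivalent:*

1. *satisfiability for $\mathcal L$ is decidable;*
2. *every satisfiable formula of $\mathcal L$ has an ω-categorical model;*
3. *every formula of $\mathcal L$ that has a model without SOP has a finite model.*

*Proof.* All three conditions hold for the fragments contained in $\exists\Box+\Box\exists$, by Theorems 5 and 6 and Corollary 16. Over increasing domains they also hold for the fragments contained in $\forall\Box+\exists\Box$ or in $\forall\Box+\Box\forall+\Box\exists$, by Theorem 3.

Every other fragment contains one of the undecidable fragments that Theorem 3 lists for its semantics. So it remains to refute conditions 2 and 3 in these four cases.

Let $S$ and $\approx$ be ordinary binary predicates, and let $O$ be unary. Let $\kappa$ be the conjunction of
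$$x_1\approx x_1,\qquad (Sx_1x_2\wedge Sx_3x_4\wedge x_2\approx x_4)\to x_1\approx x_3,\qquad (Sx_1x_2\wedge x_2\approx x_3)\to\neg Ox_3 .$$
Put $\mathsf{All}=\forall x_1\Box\cdots\forall x_4\Box\,\kappa$ and $\mathsf{All}'=\Box\forall x_1\cdots\Box\forall x_4\,\kappa$, and define
$$
\begin{aligned}
\psi_1&=\Box\forall x\exists y\Box^4Sxy\ \wedge\ \Diamond\exists z\Diamond^4Oz\ \wedge\ \Box\mathsf{All}',\\
\psi_2&=\Diamond\forall x\,(\exists y\Box^4Sxy\wedge\exists z\Diamond^4Oz\wedge\mathsf{All}),\\
\psi_3&=\forall x\Box\forall y\Box(\Diamond^4Sxy\to\Box^4Sxy)\ \wedge\ \Diamond^2(\forall x\Box\exists y\Diamond^3Sxy\wedge\exists z\Diamond^4Oz\wedge\mathsf{All}).
\end{aligned}
$$
These sentences belong to $\exists\Box+\Box\forall$, to $\forall\Box+\exists\Box+\Box\exists$ and to $\forall\Box$, respectively. Over constant domains, $\forall x\Box$ is equivalent to $\Box\forall x$, so $\psi_3$ also has an equivalent in $\Box\forall$.

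All three sentences hold at a single reflexive world with domain $\mathbb N$, where $S$ is the successor relation, $\approx$ is equality, and $O=\{0\}$. This structure is stable, so it lacks SOP.

Now take any model of one of the sentences, with constant domain in the case of $\psi_3$. Let $u$ be the world at which $\exists z\Diamond^4Oz$ is required to hold, and let $v$ witness the four diamonds. The valuation at $v$, restricted to $\delta(u)$, satisfies $\exists z\,Oz$, $\forall\bar x\,\kappa$ and $\forall x\exists y\,Sxy$. For $\psi_3$, the last of these follows from the first conjunct, since every $a$ has some $b$ such that $\Diamond^4Sab$ holds at $u$.

In this restricted structure, let $O_n$ be the set of endpoints of $S$-paths of length $n$ that start in $O$. Each $O_n$ is non-empty and definable from $u$ and $v$. Suppose that two such paths $a_0,\dots,a_n$ and $b_0,\dots,b_{n'}$ have the same endpoint, with $n<n'$. The first clause of $\kappa$ gives $b_{n'}\approx a_n$. The second, applied $n$ times, gives $b_{n'-n}\approx a_0$. The third then contradicts $Oa_0$.

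So the sets $O_n$ are pairwise disjoint, and there are infinitely many orbits of triples $(u,v,a)$. The model is not ω-categorical, and in particular it is not finite. ∎

## 9 Conclusion

Every infinity axiom of $\exists\Box+\Box\exists$ forces the strict order property, and every one has an ω-categorical model. Periodic subsets of a tree of finite height always suffice to build such a model, whereas linear orders do not. Each of the two positive properties separates the decidable bundled fragments from the undecidable ones.

Several questions remain open. We do not know whether a single $\mathbb P_d$ suffices for all formulas. Nor do we know whether every satisfiable formula has a model interpretable in a homogeneous structure over a finite relational vocabulary. Finally, the formula witnessing SOP in our proof may depend on the model, through the numbers $K_j$. It would be interesting to know whether it can be chosen from the infinity axiom alone.
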